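# The Relative Approximability of α-Fair Rate Control and Global Scheduling in Multirate Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cross-layer algorithms reduce rate control to maximum-weight (global) scheduling and inherit the approximation ratio of the scheduler. We study the converse and, more generally, what an approximation algorithm for one fairness objective implies for another on the same networks. Ratios are measured in rates. We prove that a polynomial-time $r$-approximation for single-hop $\beta$-fair allocation gives, for multihop $\alpha$-fair allocation, a ratio arbitrarily close to $r$ if $\beta\le\alpha$, and to $r^{(\beta-1)/(\alpha-1)}$ if $1<\alpha<\beta<\infty$. Unless NP = RP, both bounds are tight, and in every other case even an approximation scheme for $\beta$ implies no constant ratio for $\alpha$. In particular, proportional fairness can have an approximation scheme on networks where global scheduling is hard within a polynomial factor. The lower bounds use promise families of multirate conflict graphs. Under the planted clique conjecture, the last separation also holds in a two-rate SINR model with on/off power and nongeometric gains.

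**Index Terms**—Cross-layer design, α-fairness, imperfect scheduling, column generation, hardness of approximation.

## 1 Introduction

In a multihop wireless network, link capacities result from time-sharing transmission schedules. Joint congestion control and scheduling chooses the source rates and the time shares together. The standard algorithms compute link prices and repeatedly ask for a schedule of maximum total price. This step, called *global scheduling*, is usually NP-hard. Lin and Shroff [2] studied the effect of solving it approximately. Zheng, Chen, Xia, and Fang [1] showed that column generation passes the approximation ratio of the scheduler on to the aggregate utility.

Thus a good scheduler is sufficient for good rate control. Is it also necessary? For exact algorithms, it is. An exact max-min fair solver tests membership in the capacity region, and the ellipsoid method turns membership into linear optimization [4]. That argument does not tolerate a constant relative error.

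We answer the question for the $\alpha$-fair objectives of Mo and Walrand [3]. Here $\alpha=0$ is weighted total rate, whose single-hop case is global scheduling; $\alpha=1$ is proportional fairness; and $\alpha=\infty$ maximizes the smallest served fraction of demand. An allocation has ratio $r$ if multiplying all its rates by $r$ would reach the optimal objective value. The results are as follows.

- **Any fair solver can replace the scheduler.** We give a two-timescale algorithm that generates columns with approximate single-hop $\beta$-fair solvers. Its ratio for the multihop $\alpha$-fair problem is bounded by an extremal problem over one random variable (Theorem 2).

- **This extremal problem describes the true worst case.** Assume NP ≠ RP. For each nonnegative random variable with finitely many rational values and probabilities, we construct networks whose approximation thresholds it prescribes, for all $\alpha$ at once (Theorem 5).

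- **The relation between any two objectives is determined.** Assuming NP ≠ RP, ratio $r$ for $\beta$ implies exactly the following threshold for $\alpha$ in the worst case (Theorem 8):
$$
\Gamma_{\alpha,\beta}(r)=\begin{cases} r, & \beta\le\alpha,\\ r^{(\beta-1)/(\alpha-1)}, & 1<\alpha<\beta<\infty,\\ \infty, & \text{otherwise.}\end{cases}\tag{1}
$$
So, as regards constant ratios and approximation schemes, the problems become strictly easier as $\alpha$ grows in $[0,1]$. All exponents in $(1,\infty)$ are equivalent and strictly easier than proportional fairness. The max-min problem is easier still.

- **Global scheduling can be much harder than rate control.** Assume the planted clique conjecture. There are $n$-link networks in a signal-to-interference-and-noise ratio (SINR) model on which every $\alpha\ge1$ has an approximation scheme, while scheduling is hard within $n^{1/2-\delta}$ (Theorem 9).

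The upper bounds are unconditional and do not depend on the interference model. The hard networks are specially constructed. They are not geometric, they use more than one rate per link, and they are defined by a promise that need not be efficiently checkable.

We now summarize the closest earlier work. Reductions from approximate linear optimization are known for fractional coloring [5], wireless multiflows [6], concave utilities [1], and leximin fairness [7]. They correspond to $\beta=0$. In the other direction, query lower bounds are known for convex optimization with erroneous oracles [8], [9]. These do not concern explicitly given networks, and they do not compare fairness objectives. We know of no earlier result giving the exponent in (1) or the resulting classification.

Several tools are borrowed. Our algorithm combines the two timescales of [1] with conditional gradient steps [10] and a smooth congestion potential in the spirit of [11]. Hiding a structure behind a list-decodable encoding of a unique satisfying assignment is a method of Dobzinski and Vondrák [12]; see also [13]. The conflict graph of a proof system is due to Feige et al. [14].

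Section 2 states the problem. Section 3 gives the algorithm, and Section 4 constructs the hard networks. Section 5 derives (1) from four examples and treats the SINR model. Section 6 concludes. Appendix A states the results we cite, and Appendix B contains the longer proofs.

## 2 Problem Description

### 2.1 Network Model

A network has a set $E$ of $n\ge2$ links and a finite set of *schedules*. A schedule is a nonnegative rational rate vector of polynomial bit size. The *capacity region* $\mathcal C$ consists of the nonnegative vectors dominated by a convex combination of schedules. For each link $e$, we are given a schedule attaining its largest rate $\kappa_e>0$.

In a *multirate conflict graph*, every link has an explicit list of *modes*, each with a rate. Some pairs of modes conflict, including any two modes of one link. A schedule is given by a set of pairwise compatible modes.

Each flow $s$ has a nonempty route $E_s\subseteq E$, a demand $d_s>0$, and a weight $w_s>0$, where $\sum_s w_s=1$. Source rates $x$ produce link loads $(Ax)_e=\sum_{s:e\in E_s}x_s$. Quotients of vectors are componentwise, and $\mathbf 1_Y$ is the indicator vector of $Y$.

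### 2.2 Objectives and Approximation Thresholds

All random variables below are nonnegative and take finitely many values. Define the power means
$$
M_\alpha(Z)=\big(\mathbb E Z^{1-\alpha}\big)^{1/(1-\alpha)},\qquad M_1(Z)=e^{\mathbb E\ln Z},\qquad M_\infty(Z)=\min Z .
$$
These are monotone, homogeneous, and concave in $Z$, and nonincreasing in $\alpha\in[0,\infty]$. We write $M_\alpha(v;w)$ when $Z=v_i$ with probability $w_i$; entries of weight zero are ignored. Exponents are fixed, and are rational or infinite.

The *$\alpha$-fair problem* is
$$
\max\ F(x)=M_\alpha(x/d;w)\quad\text{s.t. } Ax\in\mathcal C,\ x\ge0. \tag{2}
$$
For finite $\alpha$, the objective is an increasing function of a weighted sum of the usual $\alpha$-fair utilities. An *$r$-solver* is a polynomial-time algorithm that returns a vector $x$ with $rF(x)\ge\max F$, together with a time-sharing that supports it. The problem is *single-hop* if the routes are distinct single links.

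A *family* $\mathcal N$ is any set of network descriptions. A solver for $\mathcal N$ must handle all weights and demands, but only on networks in $\mathcal N$. The *threshold* $\rho_\alpha(\mathcal N)\in[1,\infty]$ is the infimum of the constants $r$ for which the single-hop $\alpha$-fair problem has an $r$-solver. Threshold 1 means that there is an approximation scheme.

Finally, the *profile* of a random variable $Z$ is
$$
g_Z(\alpha)=\max_{0\le\tau\le1}M_\alpha(1-\tau+\tau Z). \tag{3}
$$
To interpret it, let $Z$ be the ratio of a new rate vector to the current one on a random link. Then $g_Z(\alpha)$ is the gain available from time-sharing the two vectors.

## 3 A Two-Timescale Algorithm with Fair Pricing

Suppose we have single-hop $r_j$-solvers for finitely many exponents $\beta_j$. Fix $0<\eta\le1/10$. Let $u=\kappa/n\in\mathcal C$ and $B=n/\eta$. Let $k\ge2$ be the least integer with $nB(1+\eta)^{1-k}\le\eta$, and set $\sigma=\eta/(4kB^2)$.

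### 3.1 Rate Control on the Fast Timescale

For fixed link capacities $c>0$, consider the convex program
$$
\Psi(c)=\max\{F(x):\ x\ge0,\ \|Ax/c\|_k\le1\}. \tag{4}
$$
Let $x$ be a maximizer, chosen proportional to $d$ if $\alpha=\infty$. Put
$$
\ell=Ax,\qquad t=\ell/c,\qquad \nu_e=t_e^k,\qquad \lambda_e=t_e^{k-1}/c_e. \tag{5}
$$
Then $\ell\le c$, the vector $\nu$ sums to one, and $\lambda\cdot z=M_0(z/\ell;\nu)$ for all $z\ge0$. The usual price bound is linear in the link loads. We need a stronger bound that keeps the curvature of the objective.

**Lemma 1: Nonlinear price bound.** *For all source rates $y\ge0$,*
$$F(y)\le F(x)\,M_\alpha(Ay/\ell;\nu).$$

*Proof.* See Appendix B. □

### 3.2 Column Generation on the Slow Timescale

**Algorithm 1.** Column generation with fair pricing

- Initialize: Set $c=u$.
- Step 1: Solve (4) and compute (5).
- Step 2: Run each $\beta_j$-solver on the links with $\nu_e>0$, using weights $\nu$ and demands $\ell$. Let $z^j\in\mathcal C$ be its link rates. Let $z$ be a vector $z^j$ with the largest $\lambda\cdot z^j$.
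- Step 3: If $\lambda\cdot z\le1+8\eta$, return $x$ and the time-sharing for $c$. Otherwise, replace $c$ by $(1-\sigma)c+\sigma\big((1-\eta)z+\eta u\big)$ and go to Step 1.

**Theorem 2: Transfer of approximation ratios.** *Suppose $\mathcal N$ has single-hop $r_j$-solvers for finitely many exponents $\beta_j$. For every $\alpha$ and $0<\epsilon\le1$, Algorithm 1 with $\eta=\epsilon/10$ runs in time polynomial in the input size and $1/\epsilon$. For arbitrary routes, its ratio for (2) is at most*
$$
(1+\epsilon)\sup\{M_\alpha(Z):\ g_Z(\beta_j)\le(1+\epsilon)r_j\ \text{for all } j\}. \tag{6}
$$

*Proof.* See Appendix B. □

**Corollary 3.** *For every family, the following hold.*

1. *Allowing arbitrary routes does not change $\rho_\alpha$.*
2. *If $\beta\le\alpha$, then $\rho_\alpha\le\rho_\beta$.*
3. *If $1<\alpha<\beta<\infty$, then $\rho_\alpha\le\rho_\beta^{(\beta-1)/(\alpha-1)}$.*

*Proof.* If $\beta\le\alpha$, then $M_\alpha(Z)\le M_\beta(Z)\le g_Z(\beta)$. With Theorem 2, this gives the first two claims. For the third, take $\tau=(\alpha-1)/(\beta-1)$. Since $1-\tau+\tau Z\ge Z^\tau$,
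$$
\mathbb E(1-\tau+\tau Z)^{1-\beta}\le\mathbb E Z^{1-\alpha}.
$$
Hence $M_\alpha(Z)^{\alpha-1}\le g_Z(\beta)^{\beta-1}$. □

## 4 Networks with a Prescribed Profile

We now build networks in which an easily found schedule gives every link rate one, while a hidden schedule gives rates distributed as $Z$. The difficulty is that a solver must handle all weights, including weights correlated with the hidden schedule. We arrange that such weights reveal the schedule.

### 4.1 The Construction

Let $\phi$ be a Boolean formula of length $m$ with at most one satisfying assignment. Throughout, $m$ is sufficiently large and $o(1)$ refers to $m\to\infty$. Put
$$
L=\lceil\log_2\log_2m\rceil,\qquad R=2^{L^2},\qquad \gamma=1/L .
$$
Then $Rm^{-\gamma}\to0$ and $(2L)^\gamma\to1$.

Call a sequence $(Z_m)$ *admissible* if, for large $m$, the variable $Z=Z_m$ takes rational values $v_1,\dots,v_h\in[0,R]$ with rational probabilities $\pi_i\ge1/L$, all computable in time polynomial in $m$. In particular, $h\le L$.

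**Cells and types.** Take a prime $q\in[m^{13},2m^{13}]$. Partition $\mathbb F_q$ into sets $T_1,\dots,T_h$ with $\big||T_i|/q-\pi_i\big|\le1/q$. For an assignment $a$, let $P_a$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $a$. A *cell* is a triple $\xi\in\mathbb F_q^3$. Its *type under $a$* is the index $i$ with
$$\xi_2P_a(\xi_1)+\xi_3\in T_i.$$
Under every assignment, the fraction of cells of type $i$ is $|T_i|/q$.

For each pair $(\xi,i)$, form a circuit that accepts $a$ exactly when $a$ satisfies $\phi$ and gives $\xi$ type $i$. Fact A2 turns each circuit into $N$ tests on its own set of variables, with soundness error $1/q$. Give each cell $N$ links, so that $n=q^3N$. A link has the type of its cell.

**Reuse modes.** The $j$th link of cell $\xi$ has one mode of rate $v_i$ for each $i$ and each local assignment accepted by the $j$th test of $(\xi,i)$. Reuse modes of different links conflict exactly when they disagree on a variable.

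**Channel modes.** Every link also has a mode $(j,b)$ for all $1\le j\le b\le n$, meaning "channel $j$ out of $b$." Its rate is $(n/b)^\gamma$. It is compatible only with the modes $(j',b)$, $j'\ne j$, of other links. These rates are rounded down to rationals with relative error $1/n$. We suppress this rounding, which is absorbed in the $o(1)$ terms.

The network is constructed in polynomial time, and its description includes $\phi$. Let $\mathcal N(Z)$ be the family of these networks.

### 4.2 The Capacity Region

Let $\mathcal C_0$ be the region generated by the channel modes. It is invariant under permutations of the links and has three further properties.

- **P1:** $\mathbf 1\in\mathcal C_0$, and every vector in $\mathcal C_0$ has average entry at most one.
- **P2:** If $|Y|\le n/m$, then $R\mathbf 1_Y\in Rm^{-\gamma}\mathcal C_0$.
- **P3:** If $y\in\mathcal C_0$ and $f:E\to E$ is at most $D$-to-one, then $y\circ f\in D^\gamma\mathcal C_0$.

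For P1, use $b=n$ and note that $(b/n)^{1-\gamma}\le1$. For P2, use $|Y|$ channels. For P3, replace each schedule on $b$ channels by one on $\min(n,Db)$ channels.

Compatible reuse modes extend to an assignment of all test variables. Hence, in any schedule, at most $hn/q\le n/m$ links use modes that come from unsatisfiable circuits. By P2,
$$
\mathcal C=\mathcal C_0\quad\text{if $\phi$ is unsatisfiable.} \tag{7}
$$

Suppose instead that $a$ satisfies $\phi$. From $a$, we can compute a schedule $z^a$ that gives rate $v_i$ to every link of type $i$. Since $a$ is unique, every reuse schedule is at most $z^a+R\mathbf 1_Y$ for some $Y$ with $|Y|\le n/m$. If $\mathcal C_1$ is the region generated by $\mathcal C_0$ and $z^a$, then
$$
\mathcal C_1\subseteq\mathcal C\subseteq(1+o(1))\,\mathcal C_1. \tag{8}
$$

### 4.3 A Solver without Global Scheduling

**Lemma 4: Unbalanced sets reveal the assignment.** *Given $X\subseteq E$, one can compute in polynomial time a list containing every assignment under which, for some $i$, the number of type-$i$ links in $X$ differs from $|X||T_i|/q$ by more than $2n/m^6$.*

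*Proof.* See Appendix B. □

**Algorithm 2.** Single-hop $\beta$-fair allocation on $\mathcal N(Z)$

- Step 1: Round the objective, as specified in Appendix B, so that the links form at most $m^2$ classes and the objective is symmetric within each class.
- Step 2: Apply Lemma 4 to every class, and test the listed assignments on $\phi$.
- Step 3: If a satisfying assignment is found, optimize over $\mathcal C_1$. Otherwise, optimize over $\mathcal C_0$.

Linear optimization over $\mathcal C_0$ or $\mathcal C_1$ amounts to sorting. So Step 3, including the decomposition into schedules, takes polynomial time at relative accuracy $1/m$ [4].

**Theorem 5: Every limiting profile occurs.** *Let $(Z_m)$ be admissible, and assume NP ≠ RP. Then*
$$\rho_\alpha(\mathcal N(Z))=\lim_{m\to\infty}g_{Z_m}(\alpha)$$
*for every $\alpha$ at which the limit exists in $[1,\infty]$. The inequality "$\le$" is unconditional.*

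*Proof.* See Appendix B. □

A constant sequence with rational data is admissible. Therefore (6) cannot be improved, apart from the slack $\epsilon$ and the strictness of its constraints.

**Corollary 6.** *Assume NP ≠ RP. Let $Z$ have rational values and probabilities, and suppose $g_Z(\beta_j)<r_j$ for all $j$. Then some family of multirate conflict graphs has an $r_j$-solver for every $\beta_j$, and has $\rho_\alpha\ge M_\alpha(Z)$ for every $\alpha$.*

Below proportional fairness, other parameters give a polynomial gap.

**Theorem 7: Polynomial separation.** *Let $0\le\alpha<1$ and $\beta>\alpha$. There are a constant $\zeta>0$ and a family of multirate conflict graphs with $\rho_\beta=1$ on which the single-hop $\alpha$-fair problem has no $n^\zeta$-solver, unless NP = RP.*

*Proof.* See Appendix B. □

## 5 Examples

### 5.1 Four Profiles and the Classification

Let $Z$ equal $0$ with probability $\delta\in(0,1)$, and $R$ otherwise. Then $g_Z(\infty)=1$. Taking $\tau=1/2$ gives $g_Z(1)\ge R^{1-\delta}/2$. For $1<\alpha<\infty$,
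$$
(1-R^{-1/2})\big(\delta+R^{-(\alpha-1)/2}\big)^{-1/(\alpha-1)}\le g_Z(\alpha)\le\delta^{-1/(\alpha-1)} .
$$
The lower bound uses $\tau=R^{-1/2}$. The upper bound keeps only the event $Z=0$ in the expectation. These estimates give Table 1.

**TABLE 1. Limiting Profiles of Four Admissible Sequences**

| Sequence | $\alpha\le1$ | $1<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|
| (a) $Z\equiv r\ge1$ | $r$ | $r$ | $r$ |
| (b) $\delta\to\delta_0\in(0,1)$ | $\infty$ | $\delta_0^{-1/(\alpha-1)}$ | $1$ |
| (c) $\delta=1-1/L$ | $\infty$ | $1$ | $1$ |
| (d) $\delta=1/L$ | $\infty$ | $\infty$ | $1$ |

**Theorem 8: Classification.** *Assume NP ≠ RP, and let $r\ge1$ be rational. The largest value of $\rho_\alpha(\mathcal N)$ over families with $\rho_\beta(\mathcal N)\le r$ is $\Gamma_{\alpha,\beta}(r)$, as defined in (1). It is attained by a family of multirate conflict graphs.*

*Proof.* Corollary 3 gives the upper bounds. For the lower bounds, apply Theorem 5 as follows.

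- If $\beta\le\alpha$, use row (a).
- If $1<\alpha<\beta<\infty$, use row (b) with $\delta_0=r^{1-\beta}$, or row (a) when $r=1$.
- If $\alpha=1<\beta$, use row (c).
- If $1<\alpha<\beta=\infty$, use row (d).

The remaining case, $\alpha<\min(1,\beta)$, follows from Theorem 7. □

**Remark 1.** On the networks of row (d), any given traffic vector in $(1-\epsilon)\mathcal C$ can be supported in polynomial time, for each fixed $\epsilon>0$. Yet, unless NP = RP, no finite $\alpha$ admits a constant ratio. Near-optimal throughput for known traffic therefore does not imply near-optimal congestion control.

### 5.2 An SINR Network

The separation of proportional fairness from scheduling also occurs in the SINR model described in [1, Section 2], with on/off power.

Let $G$ be a graph on the links. Active links use power one. The direct gain is one and the noise power is $n^{-4}$. The cross gain is one between neighbors in $G$, and $n^{-2}$ otherwise. Put $\Lambda=\log_2n$ and $K=\lceil\Lambda^{10}\rceil$. A link has rate $K$ if its SINR is at least $n^3$, rate one if its SINR is in $[2,n^3)$, and rate zero otherwise. The capacity region is then generated by single links at rate $K$ and independent sets of $G$ at rate one.

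The *planted clique conjecture* (see [19], [20]), in complementary form, is the following. For every fixed $\delta>0$, no polynomial-time algorithm distinguishes with high probability the random graph $G(n,1/2)$ from the same graph with an independent set planted on $\lceil n^{1/2-\delta}\rceil$ random vertices.

**Theorem 9: Separation in the SINR model.** *For every $\delta\in(0,1/2)$, there is a family of the above networks with $\rho_\alpha=1$ for all $\alpha\ge1$. Under the planted clique conjecture, global scheduling on this family has no $n^{1/2-\delta}$-solver.*

*Proof.* See Appendix B. □

## 6 Conclusions

An approximate global scheduler suffices for $\alpha$-fair rate control, but, unless NP = RP, it is not necessary for any $\alpha>0$. Formula (1) gives the worst-case relation between any two of these objectives. Its upper bounds come from one column generation algorithm, and its lower bounds from one construction. We have not shown that the separations occur in single-rate conflict graphs or in geometric networks. Those cases remain open.

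## Appendix A: Results Used from Complexity and Coding Theory

**Fact A1** (Valiant and Vazirani [15]). *If a polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then NP = RP.*

**Fact A2** (the PCP theorem [16], with error reduction by expander walks [17]). *Given a circuit $\psi$ and an integer $q$, one can construct a list of tests on Boolean variables in time polynomial in $|\psi|$ and $q$. Each test is given by the variables it reads and the list of local assignments it accepts. From a satisfying input of $\psi$, one can compute in polynomial time an assignment passing all tests. If $\psi$ is unsatisfiable, no assignment passes more than a fraction $1/q$ of the tests.*

Several such lists can be given a common length $N$. Start with error $1/(2q)$, and repeat each list cyclically up to the length of the longest.

**Fact A3** (Guruswami and Sudan [18]). *Given nonnegative rational weights $\omega$ on $\mathbb F_q^2$, one can list all polynomials $P$ of degree at most $m$ with*
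$$\sum_{\xi\in\mathbb F_q}\omega(\xi,P(\xi))>2\sqrt m\,\|\omega\|_2$$
*in time polynomial in $q$, $m$, and the input size.*

The weighted decoder in [18] uses integer weights and the threshold $\sqrt m\|\omega\|_2$, and its time is polynomial in the sum of the weights. To obtain Fact A3, scale the largest weight to $q$ and round down. Each polynomial loses at most $q\le\|\omega\|_2$.

## Appendix B: Proofs

**Proof of Lemma 1.** If $\alpha=\infty$, then $y\ge(F(y)/F(x))\,x$, because $x$ is proportional to $d$. Applying $A$ proves the claim.

Let $\alpha$ be finite. By concavity, homogeneity, and the optimality of $x$, as $\theta\downarrow0$,
$$
F(x)+\theta F(y)\le F(x+\theta y)\le F(x)\|A(x+\theta y)/c\|_k=F(x)\big(1+\theta\,\lambda\cdot Ay+o(\theta)\big).
$$
Thus $F(y)\le F(x)\,\lambda\cdot Ay$ for all $y\ge0$, with equality at $y=x$. This proves the case $\alpha=0$.

Now let $0<\alpha<\infty$. All entries of $x$ are positive. For $\alpha\ge1$, this holds because $F(x)>0$. For $\alpha<1$, a zero entry would give $F$ an infinite slope, contrary to the linear bound. So we may differentiate at $y=x$ and obtain
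$$
\mu_s:=\frac{w_s(x_s/d_s)^{1-\alpha}}{\sum_{s'}w_{s'}(x_{s'}/d_{s'})^{1-\alpha}}=x_s\sum_{e\in E_s}\lambda_e. \tag{9}
$$
The definition of $\mu$ gives $F(y)/F(x)=M_\alpha(y/x;\mu)$.

Draw a link $e$ from $\nu$, and then draw a flow $s$ through $e$ with probability $x_s/\ell_e$. By (9), the flow has distribution $\mu$. Given $e$, the expectation of $y_s/x_s$ is $(Ay)_e/\ell_e$. Since $1-\alpha\le1$, Jensen's inequality gives $M_\alpha(y/x;\mu)\le M_\alpha(Ay/\ell;\nu)$. □

**Proof of Theorem 2.** We first use exact arithmetic. At all times, $c\in\mathcal C$ and $\eta u\le c\le nu$. So $x$ is feasible, and $z_e/c_e\le B$ for every $z\in\mathcal C$.

*The ratio at termination.* Let $x^*$ be optimal for (2). Let $Z=(Ax^*)_e/\ell_e$, with $e$ drawn from $\nu$. Lemma 1 gives $F(x^*)\le F(x)M_\alpha(Z)$. For every $\tau\in[0,1]$, the vector $(1-\tau)\ell+\tau Ax^*$ lies in $\mathcal C$. Hence
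$$
M_{\beta_j}(1-\tau+\tau Z)\le r_jM_{\beta_j}(z^j/\ell;\nu)\le r_j\,\lambda\cdot z^j\le(1+8\eta)r_j .
$$
Thus $Z$ satisfies the constraints in (6).

*The number of iterations.* Suppose $\lambda\cdot z>1+8\eta$. Links with $t_e<1/(1+\eta)$ contribute at most $nB(1+\eta)^{1-k}\le\eta$ to $\lambda\cdot z$. On the other links, $\lambda_e\le(1+\eta)\nu_e/c_e$. So $V=((1-\eta)z+\eta u)/c$, whose entries lie in $[0,B]$, satisfies
$$
\mathbb E_\nu V\ge\frac{(1-\eta)(1+7\eta)}{1+\eta}\ge1+\eta .
$$
Let $c^+$ be the updated capacity vector. Since $(1-\sigma)^{-k-2}\le2$, Taylor's theorem gives
$$
\|\ell/c^+\|_k^k=\mathbb E_\nu\big(1+\sigma(V-1)\big)^{-k}\le1-k\sigma\eta+k(k+1)\sigma^2B^2\le1-k\sigma\eta/2 .
$$
Rescaling $x$ shows that $\Psi(c^+)\ge e^{\sigma\eta/2}\Psi(c)$. Also $\Psi(c)\le\Psi(nu)=n\Psi(u)$. Hence there are at most $2\ln n/(\sigma\eta)$ updates.

*Precision.* The ellipsoid method solves (4) with relative error $\theta$ in time polynomial in the input size, $k$, and $\log(1/\theta)$. If $t'$ is the computed version of $t$, concavity and homogeneity imply $\|(t+t')/2\|_k\ge1-\theta$. Clarkson's inequality then gives $\|(t-t')/2\|_k^k\le k\theta$. So $t$ can be computed to any polynomial number of bits.

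For $0<\alpha<\infty$, equation (9) and $\lambda_e\le1/c_e$ bound every $x_s$ below by $2^{-\mathrm{poly}}$. Hence $\ell$ and $\nu$ are obtained with exponentially small relative error. For $\alpha=0$, Lemma 1 needs only an additive approximation to $\lambda$. For $\alpha=\infty$, the maximizer is explicit.

We give the solvers rounded weights and rounded-down demands, and define $Z$ with these data. Lemma 1 at $x^*$ then loses at most a factor $1+\eta$. The constant $1+8\eta$ becomes at most $1+9\eta$, and at least half the increase in $\ln\Psi$ remains. This proves (6) in polynomial time. □

**Proof of Lemma 4.** Fix $i$. Let $\chi(\xi)\in[0,1]$ be the fraction of the links of cell $\xi$ that lie in $X$. For $\xi_1,y\in\mathbb F_q$, put
$$
W(\xi_1,y)=\sum_{\xi_2,\xi_3}\chi(\xi)\Big(\mathbf 1[\xi_2y+\xi_3\in T_i]-|T_i|/q\Big).
$$
For distinct $y,y'$ and uniform $(\xi_2,\xi_3)$, the elements $\xi_2y+\xi_3$ and $\xi_2y'+\xi_3$ are independent and uniform. So the $q$ functions of $(\xi_2,\xi_3)$ in parentheses are orthogonal. Each has squared norm at most $q^2$. Bessel's inequality gives $\sum_yW(\xi_1,y)^2\le q^4$, and hence $\|W\|_2\le q^{5/2}$.

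The deviation in the lemma equals $N\sum_{\xi_1}W(\xi_1,P_a(\xi_1))$. If its absolute value exceeds $2n/m^6$, then the sum has absolute value greater than
$$2q^3/m^6\ge2\sqrt m\,q^{5/2}.$$
Applying Fact A3 to the positive and negative parts of $W$ finds $P_a$. □

**Proof of Theorem 5.** We first prove the lower bound. Give all links equal weights and unit demands. If $\phi$ is unsatisfiable, then (7), P1, and $M_\alpha\le M_0$ bound the optimum by one. If $a$ satisfies $\phi$, the vectors $(1-\tau)\mathbf 1+\tau z^a$ with $\tau\le1-1/m$ attain $(1-o(1))g_{Z_m}(\alpha)$. A solver with constant ratio below the limit would distinguish the two cases for all large $m$. Fact A1 would then give NP = RP.

For the upper bound, fix an exponent $\beta$. We show that Algorithm 2 has ratio $(1+o(1))g_Z(\beta)$, uniformly in the weights and demands. This suffices, since the finitely many networks below any fixed size can be handled by listing their schedules.

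*Rounding.* For finite $\beta$, absorb the demands into the weights; this changes the objective by a constant factor. Delete weights below $n^{-2\beta-4}$, round the others to powers of $1+1/m$, and normalize again. For $\beta=\infty$, scale the largest demand to one, delete demands below $n^{-2}$, and round the others in the same way. Call the new objective $\tilde F$.

On $[1/m,n]^E$, the rounding changes the objective by a factor $1+o(1)$. All rates in $\mathcal C$ are at most $n$. Giving a time share $1/m$ to the schedule $\mathbf 1$ moves any feasible vector into this box, and loses at most a fraction $1/m$ of either objective. We do this to the output. It is therefore enough to approximate the maximum of $\tilde F$.

Links with equal rounded data form a class, and the links absent from $\tilde F$ form one more class. There are $O(m\log m)\le m^2$ classes.

*The classes are balanced.* If $\phi$ is unsatisfiable, or its assignment is found, then (7) or (8) gives ratio $1+o(1)$. Suppose therefore that $a$ satisfies $\phi$ but is not found.

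Call a class *large* if it has at least $n/m^3$ links. The union $Y$ of the other classes has at most $n/m$ links. By Lemma 4, in each large class,
$$
\big|\text{fraction of links of type } i-\pi_i\big|\le3/m^3\quad\text{for every } i. \tag{10}
$$
In particular, every type occupies at least a fraction $1/(2L)$ of the class.

*Comparison with $\mathcal C_0$.* Let $c^*=(1-\tau)y+\tau z^a$, with $y\in\mathcal C_0$, maximize $\tilde F$ over $\mathcal C_1$. Permuting links of the same class and type preserves $\tilde F$, $\mathcal C_0$, and $z^a$. By concavity, we may assume that $y$ is constant on each such set of links.

On each large class, let $\hat y$ be the maximum of $y$ over that class. On $Y$, let $\hat y=y$. Each maximum is attained on at least a fraction $1/(2L)$ of its class. Hence $\hat y=y\circ f$ for a map $f$ that is at most $2L$-to-one. By P1–P3,
$$
c=(1-\tau)\hat y+(\tau+1/m)\mathbf 1+R\mathbf 1_Y\ \in\ (1+o(1))\,\mathcal C_0 .
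$$

On $Y$, we have $c\ge c^*$. On a large class, let $b$ be the constant value of $(1-\tau)\hat y+1/m$. There $c=b+\tau$ and $c^*\le b+\tau z^a$. By (10), the type frequencies agree with the $\pi_i$ within factors $1\pm3L/m^3$. The values $b+\tau v_i$ lie in $[1/m,3n]$. Consequently, the mean $M_\beta$ of $c^*$ over the class is at most
$$
(1+o(1))M_\beta(b+\tau Z)\le(1+o(1))\,g_Z(\beta)\,(b+\tau).
$$
The last inequality is (3) with time share $\tau/(b+\tau)$.

Now $\tilde F$ is a monotone homogeneous function of the class means, and $g_Z(\beta)\ge1$. Therefore $\tilde F(c^*)\le(1+o(1))g_Z(\beta)\tilde F(c)$. Together with (8), this proves the claimed ratio. □

**Proof of Theorem 7.** By Corollary 3, we may decrease $\beta$ so that $\alpha<\beta<1$. Choose a rational $p$ with $1-\beta<p<1-\alpha$. Use the construction of Section 4.1 with
$$\gamma=1,\qquad R=\lfloor\sqrt m\rfloor,\qquad \theta=1/\lceil R^p\rceil,$$
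and let $Z$ equal $R$ with probability $\theta$, and zero otherwise. We still have $Rm^{-\gamma}\to0$. So (7), (8), Lemma 4, and the rounding step remain valid.

Run Algorithm 2. As before, we need only consider the case where $a$ exists but is not found. By (10), at most a fraction $2\theta$ of each large class has $z^a_e=R$. Every vector in $\mathcal C_1$ is at most $y+z^a$ for some $y\in\mathcal C_0$. Since $v\mapsto v^{1-\beta}$ is subadditive,
$$
\tilde F(y+z^a)^{1-\beta}\le\tilde F(y+R\mathbf 1_Y)^{1-\beta}+2\theta R^{1-\beta}.
$$
Here $y+R\mathbf 1_Y\in(1+o(1))\mathcal C_0$, and $\theta R^{1-\beta}\to0$. The maximum of $\tilde F$ over $\mathcal C_0$ is at least one. Hence the ratio is $1+o(1)$, and $\rho_\beta=1$.

Now consider the exponent $\alpha$, with equal weights and unit demands. The optimum is at most one if $\phi$ is unsatisfiable. Otherwise, it is at least
$$R(\theta-1/q)^{1/(1-\alpha)}=\Omega\big(R^{1-p/(1-\alpha)}\big)=m^{\Omega(1)}.$$
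Since $n$ is polynomial in $m$, Fact A1 completes the proof. □

**Proof of Theorem 9.** Draw $G_0$ from $G(n,1/2)$ and a random set $H$ of $\lceil n^{(1-\delta)/2}\rceil$ vertices. Obtain $G$ by deleting the edges inside $H$. With probability $1-o(1)$, the following hold.

1. $G_0$ has no independent set of size at least $3\Lambda$.
2. Every vertex outside $H$ has at least $|H|/3$ neighbors in $H$.
3. For every vertex set $X$ and integer $N\ge\max(|X|,\Lambda^6)$, fewer than $\Lambda^6$ vertices have a $G_0$-degree into $X$ that differs from $|X|/2$ by $N/(4\Lambda^2)$ or more.

The first two are standard union bounds. If the third fails, some $b=\lceil\Lambda^6/2\rceil$ vertices deviate in the same direction. Their total degree into $X$ is a sum of at most $bN$ independent indicators with coefficients at most two. It differs from its mean by at least $bN/(5\Lambda^2)$. By Hoeffding's inequality, this has probability $e^{-\Omega(N\Lambda^2)}$. There are only $e^{O(N\Lambda)}$ choices of the two sets, so summing over $N$ proves the claim.

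The family consists of the networks of the graphs $G$ that arise from a pair $(G_0,H)$ with these properties. The solver is given only $G$.

*Hardness.* With unit prices, an $n^{1/2-\delta}$-solver finds a schedule of total rate at least $n^{\delta/2}$. For large $n$, this exceeds $K$, so the schedule is an independent set of size greater than $3\Lambda$. With high probability, $G(n,1/2)$ has no such set. The solver would thus contradict the conjecture.

*The approximation scheme.* By Corollary 3, it suffices to treat single-hop proportional fairness. Let $\mathcal C_0$ be generated by the single links at rate $K$, and let $\mathcal C_1$ be generated by $\mathcal C_0$ and $\mathbf 1_H$. Property 1 gives $\mathcal C\subseteq(1+3\Lambda/K)\mathcal C_1$.

A time share $o(1)$ gives every link rate $n^{-2}$, and all rates are at most $K$. So, at a cost of a factor $1+o(1)$, we may delete weights below $n^{-2}$ and round the others to powers of $1+\Lambda^{-2}$. This gives $O(\Lambda^3)$ classes. Call a class large if it has at least $\Lambda^6$ links. The union $Y$ of the other classes has size $O(\Lambda^9)=o(K)$.

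For each large class $X$, let $H'$ be the set of vertices whose $G$-degree into $X$ is below $|X|/2-|X|/(4\Lambda^2)$. Let $H''$ be the set of vertices with fewer than $2\Lambda^6$ neighbors in $H'$. Keep $H''$ if it is independent. Then optimize over the region generated by $\mathcal C_0$ and the sets kept.

Suppose some large class has $|X\cap H|\ge|X|/\Lambda^2$. Apply property 3 to $X$ and to $X\setminus H$, both with $N=|X|$. It shows that $H'$ and $H$ differ in fewer than $2\Lambda^6$ vertices. Property 2 then gives $H''=H$ for large $n$, so the ratio is $1+o(1)$.

Otherwise, $H\setminus Y$ has total weight at most $\Lambda^{-2}$. Every vector in $\mathcal C_1$ is at most $y+\mathbf 1_H$ for some $y\in\mathcal C_0$. Compare this with
$$c=y+\mathbf 1_Y+n^{-2}\mathbf 1\in(1+o(1))\,\mathcal C_0.$$
The quotient $(y+\mathbf 1_H)/c$ is at most $n^2$ on $H\setminus Y$, and at most one elsewhere. Its weighted geometric mean is therefore at most $n^{2/\Lambda^2}=1+o(1)$. So the ratio is again $1+o(1)$. Networks below any fixed size are handled by listing their schedules. □
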